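\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}

\newcommand{\J}{{\bf J}}
\newcommand{\B}{{\bf B}}
\newcommand{\X}{{\bf X}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bt}{{\bf t}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bn}{\boldsymbol{\nu}}
\newcommand{\x}{\boldsymbol{\xi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\av}[1]{\langle #1\rangle_{*}}
\newcommand{\ii}{{\rm i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\Argmin}{Argmin}

\begin{document}

\title{Optimal performance of a stable ground state\\ in a discrete space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A direction with components $\pm1$ is to be estimated from patterns that have a smooth density along it and are Gaussian orthogonally to it. We prove that the binary minimizer of an arbitrary cost function of the projections can outperform the clipped Hebb rule only by being chaotic. If it keeps an overlap $q$ with the minimizer for slightly perturbed patterns, its gain is at most of order $\sqrt{1-q}$. A quadratic potential attains this order when the density has nonzero mean and a variance different from one. When the mean is zero, nothing is learned unless $q$ is below a constant smaller than one.
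\end{abstract}

A learning rule is often specified by a cost function, whose ground state serves as the estimate. For continuous parameters this works very well: in several high-dimensional models, the minimum of a suitable cost is as good as the Bayes estimate~\cite{KC,VR,AG}. Copelli, Van den Broeck and Opper~\cite{CVO} asked what remains of this when the parameters are binary. They looked for the best potential with a unique ground state, that is, with self-overlap $q=1$. Assuming replica symmetry, they found a performance between that of the clipped Hebb rule and that of the best binary estimator. Here we solve this optimization problem for smooth pattern distributions, without using replicas. The optimum turns out to be the Hebb rule itself, even among costs far more general than sums of potentials. We also bound what can be gained by letting $q$ drop below $1$, and give an example that matches the order of the bound.

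The setting is the following. Let $\B$ be uniform on $\{\pm1\}^N$ and let $\Pi$ be the projector orthogonal to it. The training set consists of $p$ patterns, with $p/N\to\alpha\in(0,\infty)$,
\begin{equation}
\label{model}
\x^\mu=t_\mu\frac{\B}{\sqrt N}+\Pi{\bf w}^\mu ,\qquad
P^*(t)\propto e^{-t^2/2-U(t)} .
\end{equation}
The ${\bf w}^\mu$ are standard Gaussian vectors, the $t_\mu$ have density $P^*$, and all are independent. This is the model of~\cite{CVO}, with a Gaussian background in place of the spherical constraint on the patterns. Throughout, $U$ is smooth in the sense that
\begin{equation}
\label{smooth}
U\in C^3,\qquad U''\text{ and }U'''\text{ are bounded},\qquad
\liminf_{|t|\to\infty}U''(t)>-1 .
\end{equation}
Examples are a Gaussian $P^*$, two Gaussian clusters of equal width, and a logistic teacher whose inputs have been multiplied by their labels. Averages over $P^*$ are written $\av{\cdot}$, and $m=\av{t}$. We put $({\bf a},\bb)={\bf a}\cdot\bb/N$ and $\|{\bf a}\|^2=({\bf a},{\bf a})$, and keep $|{\bf a}|$ for the Euclidean norm. Products and functions of vectors are taken componentwise. Positive constants $c,C$ depend only on $U$ and $\alpha$ unless stated otherwise, and ``with high probability'' means with probability tending to $1$ as $N\to\infty$.

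Let $G$ be the $p\times N$ matrix with rows $\x^\mu/\sqrt N$, so that $G\bs$ lists the projections $\lambda^\mu$ of the patterns on a candidate $\bs$. We study the estimators
\begin{equation}
\label{cost}
\J=\Argmin_{\bs\in\{\pm1\}^N}\Phi_N(\bs,G\bs),\qquad R=(\J,\B),
\end{equation}
with ties broken by a fixed ordering of the candidates. The cost $\Phi_N$ is any Borel function with values in $\mathbb R\cup\{\infty\}$. It need not be continuous, additive or symmetric, and it may vary arbitrarily with $N$. The Hamiltonians ${\cal H}=\sum_\mu V(\lambda^\mu)$ of~\cite{CVO} are a special case.

Three overlaps are to be compared. Let $H(x)$ be the probability that a standard Gaussian exceeds $x$. Put ${\cal F}(R)^2=\alpha\,\E\big[\E[U'(t)|\omega]^2\big]$, where $\omega$ is $Rt$ plus an independent centered Gaussian of variance $1-R^2$. Then
\begin{equation}
\label{three}
R_H=1-2H({\cal F}(0)),\quad
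R_{opt}=1-2H({\cal F}(R_{opt})),\quad
R_{bb}=1-2H({\cal F}(R_B)).
\end{equation}
The first, in which ${\cal F}(0)=\sqrt\alpha\,|m|$, is the overlap of the clipped Hebb vector $\pm\sign\sum_\mu\x^\mu$, the ground state of a linear potential. The other two are the replica results of~\cite{CVO} for the optimal potential with $q=1$ and for the best binary vector, $R_B$ being the Bayes overlap. If $U$ is not linear, then ${\cal F}(R)>{\cal F}(0)$ for $R>0$, because Gaussian convolution is injective. Every positive solution $R_{opt}$ then exceeds $R_H$.

To define the self-overlap of a general minimizer, we perturb the data. Write $t_\mu=T(w_0^\mu)$ with $T$ increasing and $w_0^\mu$ standard Gaussian, and collect all the $(w^\mu_0,{\bf w}^\mu)$ in an array $Z$. Replace $Z$ by $\rho Z+\sqrt{1-\rho^2}\,Z'$, with $Z'$ an independent copy, and keep $\B$. This gives a training set $G_\rho$ with the same law as $G$. Let $\J_\rho$ be its minimizer and $Q_\rho=(\J,\J_\rho)$. Our main result is the following.

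{\em Under eq.~\ref{smooth} there are constants $q_0<1$ and $C_0$, depending only on $U$ and $\alpha$, such that for every sequence of costs and all fixed $\rho\in(0,1)$, $q\in[q_0,1)$ and $\epsilon>0$,}
\begin{equation}
\label{main}
\lim_{N\to\infty}\Prob\Big(|Q_\rho|\ge q\ \text{ and }\
|R|\ge R_H\big(1+C_0\sqrt{1-q}\,\big)+\epsilon\Big)=0 .
\end{equation}

For a potential with $|V'(\lambda)|\le{\rm const}\,(1+|\lambda|)$, this is also a statement about a single energy landscape. Say that $V$ {\em confines to $q$} if, for some $\gamma>0$, with high probability every $\bs$ with ${\cal H}(\bs)\le{\cal H}(\J)+\gamma N$ has $|(\bs,\J)|\ge q$. We take the uniqueness requirement $q=1$ to mean confinement to every $q<1$. For $\rho$ close to $1$, the operator norm of $G-G_\rho$ is small with high probability, so that all energies change by less than $\gamma N/2$. Confinement to $q$ thus implies $|Q_\rho|\ge q$ with high probability. By eq.~\ref{main},
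\begin{equation}
\label{qone}
q=1\quad\Longrightarrow\quad |R|\le R_H+o(1)\quad\text{in probability.}
\end{equation}
A linear potential attains this bound. It has $q=1$, since reversing $dN$ spins of the Hebb vector costs an energy of order at least $d^2N$. The optimum at $q=1$ is therefore $R_H$, and not $R_{opt}$. For retarded learning, $m=0$, one has $R_H=0$ and eq.~\ref{main} says more: at any load $\alpha$, a nonzero overlap requires $|Q_\rho|<q_0$, however small the fixed perturbation is.

That replica symmetry should fail for Ising variables at zero temperature is expected from the analysis of de Almeida and Thouless~\cite{AT}. The closest earlier work is that of Botelho, Mattos and Caticha~\cite{BMC}, who used replicas to find such an instability for the optimal potential of the supervised problem. The rigorous results we know concern particular landscapes without a hidden direction. They include chaos and symmetry breaking in Gaussian spin glasses~\cite{Cha,CHL,ACZ}, symmetry breaking in the Hopfield model~\cite{CCM}, and the isolation of perceptron solutions, which hinders stable algorithms~\cite{GL,GHLS}. For continuous parameters there are bounds uniform over convex costs~\cite{TPT,CM}, and replica formulas have been proved for non-convex costs under a stability condition~\cite{Vil}. Eq.~\ref{main} holds for all costs at once, and it relates the amount of chaos to the performance.

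The mechanism is simple. A cost sees a pattern only through its projection on the candidate. Because of this, the components of $\J$ depend on a certain family of non-Hebbian Gaussian fields only through one linear combination, whose direction is set by $\J$ itself. Two minimizers at distance $\delta$ use directions at an angle of order $\delta$. Being binary, they differ only on a fraction of order $\delta^2$ of the sites. Both facts can hold only if the dependence on these fields is of order $\delta$ at most. The proof has six steps.

The first step is an identity valid for any estimator. Put $s=-U'$, $\theta=s-m$ and $v_0=\alpha\av{\theta^2}$. Integration by parts gives $\av{\theta}=0$ and $\av{ts}-\av{s'}=\av{s^2}$. Write $G=\bt\B^T/N+W\Pi$, where $W$ has rows ${\bf w}^\mu/\sqrt N$, and define
\begin{equation}
\label{fields}
{\bf z}=W^T{\bf 1},\quad \bz_0=W^T\theta(\bt),\quad
{\bf h}=m({\bf z}+\alpha m\B),\quad {\bf h}^*={\bf h}+\bz_0+v_0\B .
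\end{equation}
Up to $o(1)$, ${\bf h}$ is the Hebb field $mG^T{\bf 1}$. We claim that, for bounded Lipschitz $\psi$,
\begin{equation}
\label{callen}
\big(\J\,\psi({\bf h}),\,\B-\tanh{\bf h}^*\big)\to0\quad\text{in probability.}
\end{equation}
The argument is of the type used in~\cite{Cha07}. Given $G$ and the other components of $\B$, the mean of $B_i$ is $\tanh\hat h_i$, where
\[
\hat h_i=\tfrac12\sum_\mu\big[U(t^i_\mu-G_{\mu i})-U(t^i_\mu+G_{\mu i})\big],
\qquad t^i_\mu=t_\mu-B_iG_{\mu i}.
\]
By Taylor's formula and the law of large numbers,
\[
\hat h_i=\sum_\mu\big[s(t_\mu)G_{\mu i}-B_is'(t_\mu)G_{\mu i}^2+O(|G_{\mu i}|^3)\big]
=h_i^*+o(1)\quad\text{in }L^1 .
\]
Reversing $B_j$, $j\ne i$, at fixed $G$ changes $\hat h_i$ by $-2B_j\sum_\mu s'(t_\mu)G_{\mu i}G_{\mu j}$ plus cubic terms, which is $O(N^{-1/2})$ in $L^1$. Now $D_j=B_j-\tanh\hat h_j$ has mean zero given $G$ and the other components, while $D_i$ is within $O(N^{-1/2})$ of a quantity that does not involve $B_j$. Hence $\E[y_iy_jD_iD_j]=O(N^{-1/2})$ for any uniformly bounded functions $y_i$ of $G$, and $N^{-1}\sum_iy_iD_i\to0$. The choice ${\bf y}=\J\psi(mG^T{\bf 1})$ gives eq.~\ref{callen}.

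In the limit, $B_ih_i$ is Gaussian with mean and variance $\alpha m^2$. Thus $\E[B|h]=\tanh h$ and $\E|\tanh h|=R_H$. If $U$ is linear, then ${\bf h}^*={\bf h}$, and eq.~\ref{callen} with $\psi=1$ already gives $|R|\le R_H+o(1)$. We may therefore assume $v_0>0$. Suppose that eq.~\ref{main} fails, so that along a subsequence the probability in it is at least $p_0>0$. Let $R_0>0$ be the threshold for $|R|$ that appears there. Put $\delta=3\sqrt{1-q}$, which is small when $q_0$ is close to $1$.

The second step approximates $\J$ by a smooth function of the data. Realize the arrays behind $G$ and $G_\rho$ as $\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_1$ and $\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_2$, with $Z_0,Z_1,Z_2$ independent. Then $Z_0=\sqrt\rho\,Z+\sqrt{1-\rho}\,\tilde Z$, with $\tilde Z$ a standard Gaussian array independent of $Z$. From now on, row $\mu$ of $\tilde Z$ is counted among the variables of pattern $\mu$. The matrix $M=\E[\J\J^T|\B,Z_0]/N$ has trace $1$. Take an independent standard Gaussian $\bn\in\mathbb R^N$, and let $\X$ be $\sqrt NM\bn$ with its components truncated to $[-1,1]$.

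Before truncation, $\X$ is the conditional mean of $\J(\J\cdot\bn)/\sqrt N$ given $(\B,Z_0,\bn)$. The latter vector has $\E\|\cdot\|^2=1$. The conditioning multiplies its Hermite component of degree $k$ by $\rho^{k/2}$, and $k\rho^k\le1/(1-\rho)$. Summing over all entries $a$ of $(Z,\tilde Z)$, we get
\begin{equation}
\label{dirichlet}
\sum_a\E\|\partial_a\X\|^2\le D\equiv\frac1{1-\rho}.
\end{equation}

Call a training set, together with these auxiliary variables, {\em good} if
\begin{equation}
\label{good}
|R|\ge R_0\quad\text{and}\quad\|\J-\X\|\le\delta .
\end{equation}
We show that this has probability at least some $p_1>0$. With probability at least $p_0/2$, one has both $|R|\ge R_0$ and $\Prob(|Q_\rho|\ge q\,|\,\B,Z_0,Z_1)\ge p_0/2$. On this event, let $\J_<$ be the component of $\J$ along the eigenvectors of $M$ with eigenvalue below $e_0=p_0(1-q)^2/2$. The conditional mean of $(\J_<,\J_\rho)^2$ is at most $e_0$. Some value of $\J_\rho$ therefore satisfies both $|Q_\rho|\ge q$ and $|(\J_<,\J_\rho)|\le1-q$. It follows that $\|\J-\J_<\|\ge2q-1$, and so $\|\J_<\|\le2\sqrt{1-q}$.

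The component of $\sqrt NM\bn$ along the same eigenvectors has mean square norm at most $e_0$, so its norm is below $\frac12\sqrt{1-q}$ with probability at least $\frac12$. The other component is an independent Gaussian of dimension at most $1/e_0$, with standard deviations in $[e_0,1]$ for the norm $\|\cdot\|$. It lies within $\frac12\sqrt{1-q}$ of $\J-\J_<$ with a probability bounded below uniformly in $N$. Truncation can only bring the vector closer to $\J$, so the claim follows.

The third step produces two good training sets at a controlled distance, by a positivity argument in the spirit of~\cite{HS}. Make a copy of the training set in which the variables of each pattern are redrawn with probability $\tau$, while $\B$ and $\bn$ are kept. Primes will refer to this copy. Let $P_\tau$ be the probability that both sets are good and $\|\X-\X'\|\le10\delta$. The two sets are independent and identically distributed given what they share. Jensen's inequality, the Gaussian Poincar\'e inequality and eq.~\ref{dirichlet} thus give $P_\tau\ge p_1^2-2D\tau/(10\delta)^2$, which is positive for small $\tau$.

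Two copies made independently from one original form a pair with parameter $2\tau-\tau^2$. By Jensen's inequality again, with probability at least $P_\tau^2$ they are both good and their vectors $\X$ are within $20\delta$. Iterating $\tau\mapsto2\tau-\tau^2$ leaves two possibilities:
\begin{itemize}
\item[(a)] for some $\tau\in(0,1)$, the event that both sets are good and $10\delta<\|\X-\X'\|\le20\delta$ has probability bounded below along a subsequence;
\item[(b)] $\liminf_NP_\tau>0$ for a sequence of values of $\tau$ tending to $1$.
\end{itemize}
Take one such $\tau$ and the corresponding event. Fix the set of redrawn patterns, of size $(\tau+o(1))p$, so that the probability of the event stays bounded below.

Divide the redrawn patterns into $L$ nearly equal blocks, and likewise the shared ones. Block $l$ has $(\alpha_l+o(1))N$ patterns, with $\alpha_l\le\alpha/L$. Write $\X_1=\X$, $\X_2=\X'$ and $\bu_j=\Pi\X_j$. A superscript $l$ denotes the average over the variables of block $l$ of the first training set, and $kl$ the average over two blocks. By the Poincar\'e inequality, the quantity
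\begin{equation}
\label{energy}
{\cal E}=\sum_{j=1,2}\sum_l\Big(\|\bu_j-\bu_j^l\|^2
+\sum_{k\ne l}\alpha_k\|\bu_j^k-\bu_j^{kl}\|^2\Big)
\end{equation}
has mean at most $2(1+\alpha)D$. We can thus add the condition ${\cal E}\le D'$ to our event, with $D'$ independent of $L$.

The fourth step introduces the Gaussian fields. Let
\begin{equation}
\label{stein}
g(t)=\frac1{P^*(t)}\int_t^\infty\theta(t')P^*(t')\,dt',
\qquad\text{so that}\qquad\av{\theta F}=\av{gF'}
\end{equation}
for smooth bounded $F$ with bounded derivative. The function $g$ is not identically zero. It is bounded, because eq.~\ref{smooth} gives $|\theta|P^*\le C|(P^*)'|$ for large $|t|$. Let $W_l$ consist of the rows of $W$ in block $l$, and let $A_l$ be the matrix $W_l^T{\rm diag}(g(t_\mu))W_l$ with its diagonal removed. Define
\[
{\bf z}_l=W_l^T{\bf 1},\qquad\bz_{0l}=W_l^T\theta(\bt),\qquad
\bz_{jl}=A_l\bu_j^l,\qquad\bz_j=\sum_l\bz_{jl}\quad(j=1,2).
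\]
The {\em fields of block $l$} are ${\bf z}_l$, $\bz_{0l}$ and the vectors $A_l\bu$ with $\bu$ among the $\bu_j^l$ and $\bu_j^{lk}$. All these $\bu$ are independent of block $l$.

Collect the $i$-th components of all fields of all blocks in a vector $V_i$. We claim that, for bounded Lipschitz $F$, the average $N^{-1}\sum_iF(B_i,V_i)$ differs by $o(1)$ in probability from the integral of $F$ under the following law. The variable $B$ is a uniform sign, and $V$ is an independent centered Gaussian vector whose only nonzero covariances are
\begin{equation}
\label{cov}
\Var z_l=\alpha_l,\quad\Var\zeta_{0l}=\alpha_l\av{\theta^2},\quad
\Cov(A_lu,A_l\tilde u)=\alpha_l\av{g^2}\,(\bu,\tilde\bu).
\end{equation}
The overlaps on the right keep their actual, possibly random, values.

For any $\bu$ independent of block $l$ one has $\E(A_l\bu)_i^2\le C\,\E\|\bu\|^2$. Replace each $\bu$ by its average over column $i'$ of $W$. By eq.~\ref{dirichlet}, the mean squares of these changes in $\bu$ have a bounded sum over $i'$. On average over $i'$, the replacement therefore changes each $V_i$ by $o(1)$ in $L^2$.

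Take first $i'=i$. The modified $V_i$ is linear in column $i$, hence Gaussian given everything else. By the law of large numbers its covariance is given by eq.~\ref{cov}, up to $o(1)$. This identifies $\E_iF(B_i,V_i)$, where $\E_i$ averages over column $i$. Take next $i'\ne i$, and also drop the term with index $i'$ from $(A_l\bu)_i$. Then $V_i$ no longer involves column $i'$. The variables $F(B_i,V_i)-\E_iF(B_i,V_i)$ thus have covariances $o(1)$ on average over pairs of sites, which proves the claim.

The fifth step is the only one that uses minimization. Let $\bu=\bu_j^l$, and let $\boldsymbol\chi$ be a complex vector with $|\chi_i|\le1$ that does not depend on the variables of block $l$ of the first set. We claim that
\begin{equation}
\label{slice}
\big(\J\boldsymbol\chi,\ (\J,\bu)\,\bz_{0l}-(\J,\B)\,A_l\bu\big)\to0
\quad\text{in probability,}
\end{equation}
and that the same holds with $\J'$ in place of $\J$.

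Condition on everything outside block $l$. Rounding the components of $\X_j^l$ to multiples of $1/N$ has a negligible effect, and the case $\bu=0$ is trivial. Decompose $W_l={\bf y}\bu^T/|\bu|^2+W_\perp$ with ${\bf y}=W_l\bu$. The $y_\mu$ are independent Gaussians of variance $\|\bu\|^2$, and $\bt$, ${\bf y}$, $W_\perp$ are independent. By the law of large numbers, up to errors of norm $o(1)$,
\begin{equation}
\label{perp}
\bz_{0l}=W_\perp^T\theta(\bt),\qquad A_l\bu=W_\perp^T\big(g(\bt){\bf y}\big).
\end{equation}
In the second equality, the removed diagonal cancels a term $\alpha_l\av{g}\bu$.

Now divide the hypercube into slices according to the values $R=(\bs,\B)$ and $r=(\bs,\bu)$. Thanks to the rounding there are $O(N^3)$ slices. On a given slice, the projections of the patterns of block $l$ are
\[
\boldsymbol\omega+W_\perp\Pi\bs,\qquad
\omega_\mu=Rt_\mu+\frac{r\,y_\mu}{\|\bu\|^2}.
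\]
Whatever the cost, its minimizer $\bs^*$ within the slice is therefore a function of $(\boldsymbol\omega,W_\perp)$, and so is ${\bf v}=W_\perp(\bs^*\boldsymbol\chi)$. Put $e_\mu=r\theta(t_\mu)-Rg(t_\mu)y_\mu$. By eq.~\ref{stein} and Gaussian integration by parts,
\[
\E[\theta F(\omega)]=R\,\E[gF'(\omega)],\qquad
\E[g\,yF(\omega)]=r\,\E[gF'(\omega)] .
\]
Hence the $e_\mu$ are independent and centered given $(\boldsymbol\omega,W_\perp)$. The Marcinkiewicz--Zygmund inequality, with $|{\bf v}|^2\le N\|W_\perp\|_{op}^2$, yields
\[
\E|{\bf v}\cdot{\bf e}|^{10}\le CN^5\,\E\|W_\perp\|_{op}^{10}\sum_\mu\E e_\mu^{10}\le CN^6 .
\]
So $|{\bf v}\cdot{\bf e}|/N$ exceeds any fixed positive number with probability $O(N^{-4})$, and it tends to zero on all slices simultaneously. Since $\J$ is the minimizer of its own slice, eq.~\ref{perp} turns this into eq.~\ref{slice}.

The same proof applies to $\J'$ when block $l$ is shared. When it is redrawn, $\J'$ is independent of it. In that case $(\J'\boldsymbol\chi,\bz_{0l})$ and $(\J'\boldsymbol\chi,A_l\bu)$ are centered with variance $O(1/N)$, and each tends to zero separately.

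The sixth step passes to the limit and combines these facts. Fix $L$. Our event has probability bounded below, so along a subsequence of $N$ we can pick realizations in it for which the errors in the first, fourth and fifth steps tend to zero, for any prescribed countable family of tests. We can also keep the norms of all fields bounded. Along a further subsequence, the joint empirical law of the components of all our vectors converges, and so do averages of continuous functions of linear growth. We denote the limiting random variables by light letters. Overlaps become expectations, $(a,b)=\E[ab]$.

Let $\Lambda$ be a linear combination of $z,\zeta_0,\zeta_1,\zeta_2$ with fixed coefficients, which by continuity may be taken rational. Obtain $\Lambda_l$ from $\Lambda$ by omitting the fields of block $l$ and replacing each $A_ku_j^k$ by $A_ku_j^{kl}$. At finite $N$, $\Lambda_l$ does not depend on block $l$. Eq.~\ref{slice} therefore gives, for $\beta=1$ or $\beta=B$ and for $j=1,2$,
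\[
\E\big[J\beta e^{\ii\Lambda_l}Y_l\big]=0,\qquad
Y_l=(J,u_j^l)\,\zeta_{0l}-R\,\zeta_{jl}.
\]
By eq.~\ref{cov}, the $Y_l$ are independent Gaussians of variance at most $C/L$, and $Y_l$ is independent of $\Lambda_l$. With $Y=\sum_lY_l$, the variable
\[
e^{\ii\Lambda}\big(Y-\ii\Cov(\Lambda,Y)\big)-\sum_le^{\ii\Lambda_l}Y_l
\]
is thus the Gaussian divergence of the vector field with coefficient $e^{\ii\Lambda}-e^{\ii\Lambda_l}$ along each $Y_l$. The mean square of a Gaussian divergence is at most the mean square of the field plus that of its gradient~\cite{Nua}. Here this is at most
\[
\frac CL\sum_l\Var(\Lambda-\Lambda_l)\le\frac{C(1+D')}L
\]
by eqs.~\ref{energy} and~\ref{cov}, with $C$ depending also on the coefficients of $\Lambda$. By eq.~\ref{energy} again, replacing $(J,u_j^l)$ by $(J,u_j)$ changes $Y$ by a Gaussian of variance at most $CD'/L$.

Let now $L\to\infty$ and extract once more a limiting law. In case (b), let also $\tau\to1$, with $L$ growing fast enough that $D'/L\to0$. In this limit $B$, $z$, $\zeta_0$ and the pair $\zeta_1,\zeta_2$ are independent. The fields are Gaussian, with $\Var z=\alpha$, $\Var\zeta_0=v_0$ and $\Cov(\zeta_j,\zeta_k)=v_1(u_j,u_k)$ for $j,k=1,2$, where $v_1=\alpha\av{g^2}$. Eq.~\ref{good} holds for both training sets, and
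\begin{equation}
\label{ridge}
\E\Big[J\beta e^{\ii\Lambda}\big(Y-\ii\Cov(\Lambda,Y)\big)\Big]=0
\quad\text{for}\quad Y=(J,u_j)\,\zeta_0-R\,\zeta_j,\quad j=1,2.
\end{equation}
The same holds with $J',R'$ in place of $J,R$. In case (b) it holds for $J'$ with any of $Y=\zeta_0,\zeta_1,\zeta_2$. To see this, take $Y_l=\zeta_{jl}$ on the redrawn blocks and $Y_l=0$ on the shared ones, whose total variance vanishes as $\tau\to1$.

Let $x$ and $x'$ be the conditional means of $J$ and $J'$ given $(B,z,\zeta_0,\zeta_1,\zeta_2)$, and let $\bar x=\E[J|B,z]$. Eq.~\ref{ridge} says that $x$ does not depend on the Gaussian coordinate $Y$. Indeed, for $\Lambda$ independent of $Y$, it shows that $a\mapsto\E[J\beta e^{\ii\Lambda+\ii aY}]$ solves the same linear differential equation as $\E e^{\ii aY}$, so that this transform factorizes.

To identify the remaining coordinate, let $\hat J$ be the projection of $J$ on the span of $B,X,X'$. Define a linear map $\Gamma$ on this span by $\Gamma B=\zeta_0/v_0$ and $\Gamma u_j=\zeta_j/v_1$. Its singular values belong to $\{v_0^{-1/2},v_1^{-1/2}\}$. The variable $\eta=\Gamma\hat J$ has $\Cov(\eta,\zeta_0)=R$ and $\Cov(\eta,\zeta_j)=(J,u_j)$, so it is orthogonal to both $Y$'s of eq.~\ref{ridge}. Since $R\ne0$, these two span its whole orthogonal complement among the $\zeta$'s. Hence $x$ is a function of $(B,z,\eta)$. In the same way, $x'$ is a function of $(B,z,\eta')$ with $\eta'=\Gamma\hat J'$.

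Discreteness enters through the equality $|J-J'|=\frac12(J-J')^2$. Since $\|J-J'\|\le22\delta$, it gives
\begin{equation}
\label{binary}
\E|x-x'|\le\E|J-J'|\le242\,\delta^2 .
\end{equation}
In case (a) we also have $\|J-J'\|\ge8\delta$. The unit vectors $J$ and $J'$ are within an angle $2\delta$ of their projections. For small $\delta$, the lines through $\hat J$ and $\hat J'$ thus make an angle of at least $4\delta$, and those through $\eta$ and $\eta'$ an angle $\vartheta\in[c\delta,\pi/2]$.

We use the rotation argument of~\cite{KO}. Given $(B,z)$, write $x=F({\bf n}\cdot\bn)$ and $x'=\tilde F({\bf n}'\cdot\bn)$, where $\bn$ is now a standard Gaussian in $\mathbb R^3$ and ${\bf n},{\bf n}'$ are unit vectors at angle $\vartheta$. The $L^1$ distance between these two functions is the same for every such pair of unit vectors. Two orthogonal unit vectors in $\mathbb R^3$ can be joined by $2\lceil\pi/(4\vartheta)\rceil\le5/\vartheta$ steps of angle exactly $\vartheta$. Alternating $F$ and $\tilde F$ along this path bounds $\E|F(\nu_1)-F(\nu_2)|$ by $5/\vartheta$ times that distance. Jensen's inequality and eq.~\ref{binary} then give
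\begin{equation}
\label{flat}
\E|x-\bar x|\le C\delta .
\end{equation}
In case (b), $x'$ depends on $(B,z)$ only. Then $\E|x-\bar x|\le2\,\E|x-x'|$, and eq.~\ref{flat} holds as well.

It remains to convert eq.~\ref{flat} into a bound on $R$. Eq.~\ref{callen} has become $\E[J\psi(h)(B-\tanh h^*)]=0$, and this extends to all bounded measurable $\psi$. We have $\E[B|h]=\tanh h$ and $\E[B|h,h^*]=\tanh h^*$. The conditional mean of $B-\tanh h^*$ given $(B,z)$ is a function of $(B,h)$ with mean zero given $h$. As $B$ takes two values, it equals $(B-\tanh h)/\psi(h)$ for some $\psi$. Multiplying by $B$ and averaging at fixed $h$, one finds
\[
\psi(h)=\frac{\cosh^{-2}h}{\E[\cosh^{-2}h^*\,|\,h]} .
\]
This function is bounded, since $\cosh h^*\le e^{|\zeta_0|+v_0}\cosh h$. With this $\psi$,
\[
B=\tanh h+\psi(h)(B-\tanh h^*)+\phi,\qquad
\phi=\psi(h)\big(\tanh h^*-\E[\tanh h^*|B,z]\big).
\]
Multiplying by $J$ and averaging gives $|R|\le R_H+|\E[(x-\bar x)\phi]|$.

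The last term is at most $C\delta$ by eq.~\ref{flat}. It has a second bound. Given $(B,z)$, the two factors are centered functions of $\eta$ and of $\zeta_0$, whose correlation coefficient is at most $C|R|$ in absolute value. Expanding both in Hermite polynomials bounds the term by $C|R|\,\|x-\bar x\|\,\|\phi\|$, and $\|x-\bar x\|^2\le2\,\E|x-\bar x|$. Altogether,
\begin{equation}
\label{final}
|R|\le R_H+C\min\big(\delta,\ |R|\sqrt\delta\,\big).
\end{equation}
For $m\ne0$ this contradicts $|R|\ge R_0$ if $C_0=3C/R_H$. For $m=0$ it forces $R=0$ as soon as $C\sqrt\delta<1$, which is again a contradiction. The constant $C$ and the smallness required of $\delta$ depend only on $U$ and $\alpha$. This proves eq.~\ref{main}.

We now show that the square root in eq.~\ref{main} cannot be improved. Let $\Delta=\av{t^2}-m^2-1$ be the excess variance along $\B$.

{\em Assume eq.~\ref{smooth}, $m\ne0$ and $\Delta\ne0$. For all sufficiently small fixed $\kappa$ with $\kappa\Delta>0$, the potential $V(\lambda)=-\sign(m)\lambda-\kappa\lambda^2/2$ confines to $q$ and has, with high probability, an overlap $R$, where}
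\begin{equation}
\label{example}
q=1-C\kappa^2,\qquad R\ge R_H+c|\kappa| .
\end{equation}

By reversing the patterns we may take $m>0$. Put $\bb=G^T{\bf 1}$, let $G_c=G-{\bf 1}\bb^T/p$ be the centered data, and let $K=G_c^TG_c-(p/N)I$. Given $(\B,\bt)$, the vector $\bb$ is independent of $G_c$. It has the law of independent Gaussians of variance $p/N$ conditioned on the value of $\B\cdot\bb$. Up to a constant,
\[
-{\cal H}(\bs)=\bb\cdot\bs+\frac{\kappa}{2p}(\bb\cdot\bs)^2+\frac\kappa2\,\bs\cdot K\bs .
\]
Let $S$ be a set of $n=dN$ sites, and let $\J_S$ equal $\J$ on $S$ and zero elsewhere. Reversing the spins in $S$ raises the energy by $2{\bf f}\cdot\J_S-2\kappa\Omega_S$, where
\[
{\bf f}=a\bb+\kappa K\J,\qquad a=1+\kappa\,\bb\cdot\J/p,\qquad
\Omega_S=|G\J_S|^2-dp .
\]
With high probability $\|K\|_{op}\le C$, $|a-1|\le C|\kappa|\le\frac12$, and $\Omega_{\{i\}}=o(1)$ uniformly in $i$. Optimality under single reversals then gives $J_if_i\ge-o(1)$ for all $i$. If reversing $S$ costs at most $\gamma N$, it follows that
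\begin{equation}
\label{soft}
\sum_{i\in S}|f_i|\le ny,\qquad y=|\kappa\Omega_S|/n+\gamma/d .
\end{equation}

We count the sets for which this can happen. Fix $S$ and the signs $\J_S$, and let $\J$ stand for the minimizer with these signs imposed. Condition on $\B$, $\bt$, $G_c$, the components of $\bb$ outside $S$, and $\bb\cdot\J_S$. This determines $\J$, $a$, $K\J$ and $\Omega_S$. The components of $\bb$ in $S$ are independent Gaussians conditioned on at most two signed sums, over the sites with $J_i=B_i$ and over those with $J_i=-B_i$. Once one site is dropped from each sum, the others have a joint density at most $C^n$. The volume of an $\ell^1$ ball then bounds the conditional probability of eq.~\ref{soft} by $(Cy)^{n-2}$, provided $a\ge\frac12$.

Next average over $\Omega_S$, given $\B$ and a vector $\bt$ with $|\bt|^2\le CN$. The vector $G\J_S$ is $(\J_S,\B)\bt$ plus independent Gaussians of variance $d-(\J_S,\B)^2$, and $|(\J_S,\B)|\le d$. A centered chi-square variable with $p$ degrees of freedom has $L^n$ norm at most $C(\sqrt{pn}+n)$. Hence $\Omega_S$ has $L^n$ norm at most $Cn\sqrt d$. There are at most $(6/d)^n$ choices of $S$ and $\J_S$, so the expected number satisfying eq.~\ref{soft} is at most
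\[
(6/d)^n\big[C\big(|\kappa|\sqrt d+\gamma/d\big)\big]^{n-2}.
\]
Take $d_*=C_1\kappa^2$ with $C_1$ large, and $\gamma=|\kappa|d_*^{3/2}$. For $d\ge d_*$ the bound is at most $(6/d_*)^22^{2-n}$, whose sum over $n\ge d_*N$ tends to zero. The potential therefore confines to $1-2d_*$.

To evaluate $R$, we compare $\J$ with one iteration started at the Hebb vector,
\[
\J^0=\sign\bb,\qquad{\bf f}^1=\bb+\kappa K\J^0,\qquad\J^1=\sign{\bf f}^1 .
\]
Write $G_c=\bt_c\B^T/N+W_c\Pi$ and $\bu=\Pi\J^0$, which is independent of $W_c$. Conditioning on $W_c\bu$, as for eq.~\ref{perp}, shows that $G_c^TG_c\J^0$ equals $\alpha R_H(1+\Delta)\B+\alpha\bu$ plus an independent Gaussian vector of bounded variance, up to an error of norm $o(1)$. The empirical law of the pairs $B_ib_i$, $B_i(K\J^0)_i$ thus converges to that of two independent Gaussians. The first has mean $\alpha m$ and variance $\alpha$, and the second has mean $\alpha R_H\Delta$. Consequently $\J^1$ and $\J^0$ differ on a fraction at most $C|\kappa|$ of the sites, the limiting density of the $f^1_i$ is at most $C$, and
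\begin{equation}
\label{onestep}
(\J^1,\B)\to1-2H\big(\sqrt\alpha\,(m+\kappa R_H\Delta)\big)+O(\kappa^2)\ \ge\ R_H+c|\kappa| .
\end{equation}

Suppose that $\J$ and $\J^1$ differ on $d_1N$ sites. On those sites $|f_i^1|\le|f_i/a-f_i^1|+o(1)$, and the density bound makes the sum of the $|f^1_i|$ at least $(cd_1^2-o(1))N$. Moreover ${\bf f}/a-{\bf f}^1=\kappa K(\J-\J^0)$ up to a vector of norm $C\kappa^2$. These sites and the support of $\J-\J^0$ fit in a set of relative size $d=\min(1,d_1+C|\kappa|)$.

The singular values of a standard Gaussian $k\times n$ matrix lie within $\sqrt n+x$ of $\sqrt k$, except with probability $2e^{-x^2/2}$~\cite{DS}. On $dN$ columns, $G_c$ differs from $W_c$ by a matrix of norm at most $C\sqrt d$. By a union bound, with high probability all principal submatrices of $K$ of relative size $d\ge|\kappa|$ have norm at most $C\sqrt{d\ln(e/d)}$. The Schwarz inequality now yields
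\[
d_1^{3/2}\le C|\kappa|\,d\sqrt{\ln(e/d)}+o(1).
\]
For small $\kappa$ this excludes $d_1\ge|\kappa|$. Hence $d\le C|\kappa|$ and $d_1\le C|\kappa|^{4/3}\ln^{1/3}(1/|\kappa|)$, which is negligible against the gain in eq.~\ref{onestep}. This proves eq.~\ref{example}.

For smooth $U$ with $m\ne0$ and $\Delta\ne0$, eqs.~\ref{main} and~\ref{example} show that the best overlap compatible with a self-overlap $q$ near $1$ exceeds $R_H$ by exactly the order $\sqrt{1-q}$. No cost improves on a quadratic potential by more than a constant factor in this gain. The limitation comes from minimizing over a discrete space, and not from stability or binary output alone. The vector $\J^1$ is binary, beats the Hebb rule, and moves little when the data do, since $\bb$ and ${\bf f}^1$ have few components near zero. Some smoothness of $U$ is also needed: for a noiseless Ising teacher at large enough load, $\B$ is the only vector without errors~\cite{Gyo}, so that $R=Q_\rho=1$. Our bound does not say that the variational potential of~\cite{CVO} performs poorly, only that any gain it makes over the Hebb rule comes with a chaotic ground state. We have not determined the best constants $C_0$ and $q_0$, nor the order of the gain when $m\ne0$ and $\Delta=0$. It would also be interesting to know whether a ground state with $q=1$ must be close to a clipped Hebb vector, rather than merely perform no better.

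\end{document}
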